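# An accelerated non-Euclidean algorithm with distance-dependent complexity for convex–concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite convex–concave saddle-point problems in which the partial gradient in $x$ is Lipschitz continuous, with known constants $L_{xx}$ and $L_{xy}$, and regularized maximization in $y$ can be performed exactly. For strongly convex Bregman distances with radii $R_1$ and $R_2$, the method of Kolossoski and Monteiro finds an $\varepsilon$-saddle-point in $\mathcal O(1+L_{xy}\sqrt{R_1R_2}/\varepsilon+\sqrt{L_{xx}R_1/\varepsilon})$ iterations. In the same setting and with the same subproblems, we obtain the bound

$$\mathcal O\left(1+\frac{L_{xy}(\sqrt{r_1R_2}+\sqrt{r_2R_1})}{\varepsilon}+\sqrt{\frac{L_{xx}\sqrt{r_1R_1}}{\varepsilon}}\right),$$

where $r_i\le R_i$ are the Bregman distances from the starting point to a saddle-point. The method does not need to know $r_1$ or $r_2$. The result extends to distances from approximate saddle-points and, for a restricted gap, to unbounded sets. Given bounds $r_1$ and $r_2$ on the distances, the last term can be removed from the number of maximizations in $y$. We prove matching lower bounds for deterministic methods on Euclidean balls of high dimension; the one for the last term requires $L_{xy}\sqrt{r_2R_1}\ge\varepsilon$.

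**Keywords:** saddle-point problem; Bregman distances; complexity; accelerated gradient method; warm start; lower bounds

**Mathematics Subject Classification:** 90C25; 90C47; 90C60

## 1. Introduction

Let $X$ and $Y$ be nonempty closed convex subsets of finite dimensional normed spaces, and let $\hat\Phi(x,y)=\Phi(x,y)+\phi(x)$, where $\Phi$ is convex–concave and $\phi$ is convex. We call $(\bar x,\bar y)\in Z:=X\times Y$ an $\varepsilon$-saddle-point if

$$\operatorname{gap}(\bar x,\bar y):=\sup_{(x,y)\in Z}\ \hat\Phi(\bar x,y)-\hat\Phi(x,\bar y)\le\varepsilon .$$

We assume that $\nabla_x\Phi$ is Lipschitz continuous, with known constants $L_{xx}$ in $x$ and $L_{xy}$ in $y$. No smoothness of $\Phi(x,\cdot)$ is required.

Kolossoski and Monteiro [8] solve this problem for bounded $Z$ by an accelerated non-Euclidean hybrid proximal extragradient (NE-HPE) method. Scale the two Bregman distances to be $1$-strongly convex, and let $R_1$ and $R_2$ be the largest distances from the starting point to points of $X$ and $Y$. With the best choice of parameters, their main result [8, Theorem 4.4 and (53)] bounds the number of inner iterations by

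$$\mathcal O\left(1+\frac{L_{xy}\sqrt{R_1R_2}}{\varepsilon}+\sqrt{\frac{L_{xx}R_1}{\varepsilon}}\right).\tag{1}$$

Each inner iteration uses one gradient, one proximal step in $x$, and one exact regularized maximization in $y$.

The bound (1) does not improve when the starting point is close to a solution. For the Euclidean distance this can be repaired in the analysis, because the ergodic residual is proportional to the distance travelled. For a Bregman distance the residual is a difference of gradients of the distance generating function, and it can be large between nearby points. Section 4.2 gives an entropic example in which the radius really governs the ergodic error.

The aim of this paper is to obtain a distance-dependent bound for every strongly convex Bregman distance. Suppose that some point with gap at most $\gamma\le\varepsilon/4$ lies within Bregman distances $r_1\le R_1$ and $r_2\le R_2$ of the starting point. Define

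$$K:=\frac{L_{xy}(\sqrt{r_1R_2}+\sqrt{r_2R_1})}{\varepsilon},\qquad \rho:=\max\left\{\sqrt{\frac{r_1}{R_1}},\frac{4\gamma}{\varepsilon}\right\},\qquad S:=\sqrt{\frac{\rho L_{xx}R_1}{\varepsilon}}.\tag{2}$$

Using the same three operations as [8], we prove the following.

- An $\varepsilon$-saddle-point can be found and certified with $\mathcal O(1+K+S)$ operations, without knowledge of $r_1$, $r_2$ or $\gamma$. This never exceeds (1) in order, and it can be smaller by an arbitrarily large factor. For a restricted gap, $Z$ need not be bounded.
- If such a triple $(r_1,r_2,\gamma)$ is supplied, the number of maximizations in $y$ drops to $\mathcal O(1+K)$, while the other two counts remain $\mathcal O(1+K+S)$. In the setting of [8], the triple $(R_1,R_2,0)$ is always available.
- For deterministic methods on Euclidean balls of high dimension, order $K$ gradients and order $K$ maximizations are both necessary. Order $S$ gradients are necessary if $L_{xy}\sqrt{r_2R_1}\ge\varepsilon$.

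The main device is to run an accelerated method with a large initial weight on a good primal point. This converts primal accuracy into a dual solution, and it uses no property of the Bregman distance other than strong convexity.

Section 2 states the assumptions and recalls an accelerated gradient scheme. Section 3 develops a framework that allows an initial weight. Section 4 presents the new method, establishes its complexity and compares it with [8]. Section 5 proves the lower bounds, and Section 6 discusses the limits of the results.

### 1.1 Previous related works

The standard Bregman analyses of mirror-prox [13] and of primal–dual methods [2,4] bound the full gap through the radii of the feasible sets. Nesterov's smoothing technique [14] gives a bound on the *primal* error that involves only $r_1$ and $R_2$, and our first step is a version of it. For a bilinear game, applying that bound to each player separately already yields the term $K$. Here the players are not symmetric, since no oracle minimizes over $x$, and the difficulty lies in producing the dual point.

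In the Euclidean setting, the residual estimates of [2,5,11] depend on the distance to an exact solution. Multiplying them by the diameter gives gap bounds of geometric-mean type. We therefore claim no novelty for the total count when the distance is Euclidean, the coupling is bilinear, $\gamma=0$ and the parameters are tuned to the distances. We know of no earlier bound of the form $\mathcal O(1+K+S)$ for general Bregman distances.

Several ingredients are borrowed. Reducing the objective first and a dual measure afterwards is familiar from gradient norm minimization [15], including its unconstrained non-Euclidean version [7]. Contracted objectives appear in [3], stopping tests based on smoothed gaps in [18], and certificates from accelerated methods in [1,14]. Skipping calls to one oracle is the gradient sliding idea of Lan and Ouyang [9]. Our inner loop absorbs its error into the proximal term, as does Algorithm 2 of [8]. Section 5 uses the chain and resisting oracle techniques of [12,16].

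Among recent works, Luo, Rodomanov and Stich [10] count the two players' gradients separately. Podlipnova et al. [17] determine the gradient complexity of Euclidean strongly convex–strongly concave problems that are smooth in both variables. For bilinear games on simplices, Karmarkar, O'Carroll and Sidford [6] need only $\tilde{\mathcal O}(\varepsilon^{-2/3})$ matrix–vector products. We do not improve the exponent for that special class.

## 2. Background material

This section fixes the problem class and the oracles, and then reviews the scheme used in our inner loop.

### 2.1 Assumptions, notation and a basic estimate

The following conditions hold throughout:

- **(A.1)** $X$ and $Y$ are nonempty, closed and convex, and $\phi:X\to\mathbb R$ is convex and lower semicontinuous;
- **(A.2)** $\Phi(\cdot,y)$ is convex and differentiable on $X$ for each $y\in Y$, and $\Phi(x,\cdot)$ is concave and upper semicontinuous on $Y$ for each $x\in X$;
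- **(A.3)** for known constants $L_{xx}\ge0$ and $L_{xy}>0$ and all $(x,y),(x',y')\in Z$,
$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|_*\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|.$$

The two norms are arbitrary, and $\|\cdot\|_*$ denotes the dual norm. A lower semicontinuous $1$-strongly convex function $\Psi$ on a closed convex set has a unique minimizer $u$, and

$$\Psi(v)\ge\Psi(u)+\tfrac12\|v-u\|^2\quad\text{for all }v\text{ in the set}.\tag{3}$$

We call such a function a *prox-function* if it is finite, its minimum is zero and its minimizer is known.

We are given prox-functions $p_1,q_1$ on $X$ and $p_2,q_2$ on $Y$, and scalars $R_1,R_2>0$. The functions $p_i$ measure distance from the starting point. The functions $q_i$ define the set on which the gap is tested:

$$\Omega:=\{(x,y)\in Z:\ q_1(x)\le R_1,\ q_2(y)\le R_2\}.$$

By the *standard setting* we mean that $p_i=q_i\le R_i$ everywhere. Then $\Omega=Z$ is compact, and a saddle-point exists by the minimax theorem. The setting of [8, Section 4] is of this kind, with $q_i$ the Bregman distance from the starting point divided by its modulus of strong convexity. (The convexity of $\Phi(\cdot,y)$ is used there in the proof of Lemma 4.6.) Allowing $p_i\ne q_i$ lets one start near the boundary without enlarging $R_i$.

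We count three operations:

- a *gradient call* returns $\Phi(x,y)$ and $\nabla_x\Phi(x,y)$;
- a *primal call* returns the minimizer and the minimum over $X$ of $l+\beta\phi+p$, for an affine $l$, a scalar $\beta\ge0$ and $p\in\{p_1,q_1\}$;
- a *dual call* returns, for $x\in X$, $\mu>0$ and $q\in\{p_2,q_2\}$, the maximizer $y_{\mu,q}(x)$ and the value in
$$f_{\mu,q}(x):=\max_{y\in Y}\ \hat\Phi(x,y)-\mu q(y).$$

The last two have the form of subproblems (48) and (44) of [8]. The next lemma shows that one dual call gives a model of $f_{\mu,q}$ whose error does not involve $L_{xx}$.

**Lemma 2.1** *Let $\check x\in X$ and $\check y=y_{\mu,q}(\check x)$. Then, for every $x\in X$,*

$$0\le f_{\mu,q}(x)-\big[\hat\Phi(x,\check y)-\mu q(\check y)\big]\le\frac{L_{xy}^2}{2\mu}\|x-\check x\|^2 .$$

*Proof* The first inequality is immediate. Let $y\in Y$. Integrating (A.3) along the segment from $\check x$ to $x$, and then applying (3) to $q-\Phi(\check x,\cdot)/\mu$, gives

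$$\begin{aligned}\Phi(x,y)-\Phi(x,\check y)&\le\Phi(\check x,y)-\Phi(\check x,\check y)+L_{xy}\|x-\check x\|\,\|y-\check y\|\\&\le\mu q(y)-\mu q(\check y)-\tfrac\mu2\|y-\check y\|^2+L_{xy}\|x-\check x\|\,\|y-\check y\|.\end{aligned}$$

The last two terms sum to at most $L_{xy}^2\|x-\check x\|^2/(2\mu)$. Maximizing over $y$ finishes the proof. ∎

### 2.2 An accelerated gradient scheme

Let $h$ be convex on $X$ with $\kappa$-Lipschitz gradient, let $g:X\to\mathbb R$ be convex and lower semicontinuous, and let $P$ be a prox-function on $X$. Write $h_v:=h(v)+\langle\nabla h(v),\cdot-v\rangle$. For an integer $T\ge1$, put

$$b_t:=\frac{4t}{T(T+1)},\qquad B_t:=\sum_{s=1}^tb_s=\frac{2t(t+1)}{T(T+1)},$$

so that $B_T=2$. The following is the accelerated method of [14,19] with these weights.

**Algorithm 1**

(0) Set $u_0=\tilde u_0=\operatorname{argmin}P$ and $\Gamma_0=P$;

(1) for $t=1,\dots,T$, compute

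$$v_t=\frac{B_{t-1}\tilde u_{t-1}+b_tu_{t-1}}{B_t},\qquad\Gamma_t=\Gamma_{t-1}+b_t(h_{v_t}+g),$$

$$u_t=\operatorname*{argmin}_X\Gamma_t,\qquad\tilde u_t=\frac{B_{t-1}\tilde u_{t-1}+b_tu_t}{B_t}.$$

**end**

**Proposition 2.2** *Suppose that $8\kappa\le T^2$, and let $\bar h:=\frac12\sum_{t=1}^Tb_th_{v_t}$. Then*

$$(h+g)(\tilde u_T)\le\min_X\ \{\bar h+g+P/2\},$$

*and the minimum is attained at $u_T$.*

*Proof* The assumption gives $\kappa b_t^2\le B_t$. We show by induction that $B_t(h+g)(\tilde u_t)\le\min\Gamma_t$. This is clear for $t=0$. For $t\ge1$, use (3), the induction hypothesis and $h\ge h_{v_t}$, and then the convexity of $g$:

$$\begin{aligned}\Gamma_t(u_t)&\ge B_{t-1}(h_{v_t}+g)(\tilde u_{t-1})+\tfrac12\|u_t-u_{t-1}\|^2+b_t(h_{v_t}+g)(u_t)\\&\ge B_t\Big[(h_{v_t}+g)(\tilde u_t)+\frac{B_t}{2b_t^2}\|\tilde u_t-v_t\|^2\Big]\ \ge\ B_t(h+g)(\tilde u_t).\end{aligned}$$

Since $\Gamma_T=2(\bar h+g+P/2)$, the result follows. ∎

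## 3. A sliding framework with an initial weight

This section describes an accelerated method for minimizing $f:=f_{\mu,q}$ that makes one dual call for every $T$ gradient calls. It also returns a dual point together with a certificate for it.

The input consists of $p\in\{p_1,q_1\}$, $q\in\{p_2,q_2\}$, $\mu>0$, integers $k,T\ge1$, a point $x_0\in X$, an initial weight $A_0\ge0$, and weights $a_1,\dots,a_k>0$. Put $A_i:=A_{i-1}+a_i$ and $\Lambda:=\sum_{i=1}^ka_i$. We require that, for some $M$,

$$M\ge\max\left\{\frac{L_{xy}^2}{\mu},\frac{4L_{xx}}{T^2}\right\},\qquad 2Ma_i^2\le A_i\quad(i=1,\dots,k).\tag{4}$$

**Sliding framework**

(0) Set $\Psi_0=p$, $c_0=\operatorname{argmin}p$ and $i=1$;

(1) let $\chi_i(u):=(A_{i-1}x_{i-1}+a_iu)/A_i$, and compute $y_i=y_{\mu,q}(\chi_i(c_{i-1}))$;

(2) run Algorithm 1 with

$$h=A_i\Phi(\chi_i(\cdot),y_i),\qquad P=\Psi_{i-1}-\min\Psi_{i-1},\qquad g=a_i\phi+P/2,$$

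and set $x_i=\chi_i(\tilde u_T)$, $c_i=u_T$ and $\Psi_i=\Psi_{i-1}+a_i[\ell_i+\phi-\mu q(y_i)]$, where

$$\ell_i:=\frac12\sum_{t=1}^Tb_t\big[\Phi(\chi_i(v_t),y_i)+\langle\nabla_x\Phi(\chi_i(v_t),y_i),\cdot-\chi_i(v_t)\rangle\big];$$

(3) if $i<k$, increase $i$ by one and return to step 1; otherwise output

$$x_k,\qquad\bar y=\frac1\Lambda\sum_{i=1}^ka_iy_i,\qquad m=\frac1\Lambda\min\Psi_k .$$

**end**

Three observations will be used. First, $\ell_i$ is affine and $\ell_i\le\Phi(\cdot,y_i)$, by (A.2). Second, each $\Psi_i$ is the sum of $p$, an affine function and a nonnegative multiple of $\phi$. The same holds for $\Gamma_t/(1+B_t/2)$ in step 2, so every subproblem of Algorithm 1 is one primal call. Third, a run therefore uses $k$ dual calls, $kT$ gradient calls and $kT$ primal calls.

**Lemma 3.1** *Under* (4), *for $i=1,\dots,k$ the point $c_i$ minimizes $\Psi_i$, and*

$$A_if(x_i)-\min\Psi_i\le A_{i-1}f(x_{i-1})-\min\Psi_{i-1}.$$

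*Proof* We argue by induction, so $c_{i-1}$ minimizes $\Psi_{i-1}$. The gradient of $h$ is Lipschitz with constant

$$\kappa=\frac{L_{xx}a_i^2}{A_i}\le\frac{L_{xx}}{2M}\le\frac{T^2}{8},$$

so Proposition 2.2 applies. We have $\bar h=A_i\,\ell_i\circ\chi_i=A_{i-1}\ell_i(x_{i-1})+a_i\ell_i$, and hence

$$\bar h+g+P/2=\Psi_i-\min\Psi_{i-1}+A_{i-1}\ell_i(x_{i-1})+a_i\mu q(y_i).\tag{5}$$

In particular, $c_i=u_T$ minimizes $\Psi_i$. Next, (4) and (3) give

$$\frac{A_iM}{2}\|x_i-\chi_i(c_{i-1})\|^2=\frac{Ma_i^2}{2A_i}\|\tilde u_T-c_{i-1}\|^2\le\frac14\|\tilde u_T-c_{i-1}\|^2\le\frac12P(\tilde u_T).$$

Combining this with Lemma 2.1 and the convexity of $\phi$, and then using Proposition 2.2 and (5), we get

$$\begin{aligned}A_if(x_i)&\le(h+g)(\tilde u_T)+A_{i-1}\phi(x_{i-1})-A_i\mu q(y_i)\\&\le\min\Psi_i-\min\Psi_{i-1}+A_{i-1}\big[\ell_i(x_{i-1})+\phi(x_{i-1})-\mu q(y_i)\big].\end{aligned}$$

The bracket is at most $f(x_{i-1})$, because $\ell_i\le\Phi(\cdot,y_i)$. ∎

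**Theorem 3.2** *Assume* (A.1)–(A.3) *and* (4), *and let $\theta:=A_0/\Lambda$. The output of the framework satisfies*

$$(1+\theta)f(x_k)-\theta f(x_0)\ \le\ m\ \le\ \hat\Phi(x,\bar y)+\frac{p(x)}{\Lambda}\qquad\forall x\in X.\tag{6}$$

*Proof* Summing Lemma 3.1 and using $\min\Psi_0=0$ gives $A_kf(x_k)-A_0f(x_0)\le\Lambda m$. This is the first inequality. Since $q\ge0$, $\ell_i\le\Phi(\cdot,y_i)$ and $\hat\Phi(x,\cdot)$ is concave,

$$\Lambda m\le\Psi_k(x)\le p(x)+\sum_{i=1}^ka_i\hat\Phi(x,y_i)\le p(x)+\Lambda\hat\Phi(x,\bar y).\qquad∎$$

With $A_0=0$, condition (4) limits $\Lambda$ to order $k^2/M$. With constant weights and $A_0=\theta\Lambda$, it allows $\Lambda=\theta k^2/(2M)$. A large $\theta$ therefore shrinks the term $p(x)/\Lambda$, which is where the radius of $X$ enters. The price is $\theta[f(x_0)-f(x_k)]$, and this is small if $x_0$ nearly minimizes $f$.

## 4. An accelerated method with distance-dependent complexity

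The new method combines three runs of the framework. Section 4.1 states it together with the main theorem. Section 4.2 compares the result with [8], and Section 4.3 proves the proposition on which the theorem rests.

### 4.1 The method and its complexity

In a run with $A_0=0$, the choice of $x_0$ is immaterial.

**Algorithm 2**

(0) Let $\varepsilon>0$ and an integer $T\ge1$ be given, and set $\delta=\varepsilon/4$ and $k=1$;

(1) *(primal run)* set

$$\mu'=\frac{\delta}{R_2},\qquad M'=\max\left\{\frac{L_{xy}^2}{\mu'},\frac{4L_{xx}}{T^2}\right\},$$

and run the framework with $(p,q,\mu)=(p_1,q_2,\mu')$, $A_0=0$ and $a_i=i/(4M')$; call its last iterate $\bar x$, and compute $U=f_{\mu',q_2}(\bar x)$;

(2) *(anchor run)* set

$$\theta=\max\left\{\frac14,\frac{8L_{xx}R_1}{\delta k^2T^2}\right\},\qquad M=\frac{\theta\delta k^2}{2R_1},\qquad\mu=\frac{L_{xy}^2}{M},\tag{7}$$

and run the framework with $(p_1,p_2,\mu)$, $A_0=0$ and $a_i=i/(4M)$; call its last iterate $\hat x$;

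(3) *(dual run)* run the framework with $(q_1,p_2,\mu)$, $x_0=\hat x$, $A_0=\theta R_1/\delta$ and $a_i=R_1/(k\delta)$; keep its outputs $\bar y$ and $m$;

(4) if $U-m\le2\delta$, output $(\bar x,\bar y)$ and stop; otherwise double $k$ and return to step 1.

**end**

All three runs satisfy (4), with $M'$ in step 1 and $M$ in steps 2 and 3. Indeed, (7) gives $M\ge4L_{xx}/T^2$. In step 2 we have $A_i=i(i+1)/(8M)\ge2Ma_i^2$, and likewise in step 1. In step 3 we have $2Ma_i^2=A_0$. That run also has $\Lambda=R_1/\delta$ and $A_0/\Lambda=\theta$.

**Definition 4.1** *A triple $(r_1,r_2,\gamma)$ is admissible if $0\le r_i\le R_i$, $0\le\gamma\le\varepsilon/4$, and some $(x^\circ,y^\circ)\in Z$ satisfies*

$$p_1(x^\circ)\le r_1,\qquad p_2(y^\circ)\le r_2,\qquad\operatorname{gap}(x^\circ,y^\circ)\le\gamma .$$

For such a triple, $K$, $\rho$ and $S$ are given by (2), and $\rho\le1$. Algorithm 2 does not use the triple.

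**Proposition 4.2** *If $(r_1,r_2,\gamma)$ is admissible and $k\ge26\max\{K,S/T\}$, then the test in step 4 succeeds.*

**Theorem 4.3** *Assume* (A.1)–(A.3). *Let $(r_1,r_2,\gamma)$ be any admissible triple, and put*

$$k_*:=\max\{1,\,26K,\,26S/T\}.$$

*Then Algorithm 2 stops after at most $16k_*$ dual calls, $12Tk_*$ gradient calls and $12Tk_*$ primal calls. Its output satisfies*

$$\hat\Phi(\bar x,y)-\hat\Phi(x,\bar y)\le\frac\varepsilon4\left(2+\frac{q_1(x)}{R_1}+\frac{q_2(y)}{R_2}\right)\qquad\forall(x,y)\in Z.\tag{8}$$

*In particular, the left-hand side is at most $\varepsilon$ on $\Omega$, and $(\bar x,\bar y)$ is an $\varepsilon$-saddle-point if $\Omega=Z$.*

*Proof* The definition of $U$ and the second inequality in (6), applied to the dual run, give

$$\hat\Phi(\bar x,y)\le U+\frac{\delta q_2(y)}{R_2},\qquad\hat\Phi(x,\bar y)\ge m-\frac{\delta q_1(x)}{R_1}.$$

Thus the stopping test implies (8). By Proposition 4.2, the last value of $k$ is less than $2k_*$, so the values used sum to less than $4k_*$. One pass through steps 1–4 makes $3k+1\le4k$ dual calls and $3kT$ calls of each other kind. ∎

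**Corollary 4.4** *Under the assumptions of Theorem 4.3, the following hold:*

(a) *with $T=1$, Algorithm 2 makes $\mathcal O(1+K+S)$ calls in total, and this bound holds for all admissible triples at once;*

(b) *with $T=\lceil1+S/(1+K)\rceil$ computed from a given admissible triple, it makes $\mathcal O(1+K)$ dual calls and $\mathcal O(1+K+S)$ gradient and primal calls.*

*Proof* Part (a) is immediate. In (b) we have $k_*\le26(1+K)$ and $T(1+K)\le2(1+K)+S$. ∎

### 4.2 Comparison with the accelerated NE-HPE method

In the standard setting, $(R_1,R_2,0)$ is admissible, so Corollary 4.4(a) implies (1). With the same triple, Corollary 4.4(b) removes the term $\sqrt{L_{xx}R_1/\varepsilon}$ from the number of maximizations in $y$, using only the data needed in [8].

If a saddle-point satisfies $r_i\le\tau R_i$ for $i=1,2$, the two nonconstant terms of (1) are multiplied by $\mathcal O(\tau^{1/2})$ and $\tau^{1/4}$, respectively. The first gain requires only a nearby $(\varepsilon/4)$-saddle-point. For instance, let $X$ and $Y$ be products of $n$ simplices in $\mathbb R^d$, with the norm $(\sum_j\|x_j\|_1^2)^{1/2}$ and the sum of the Kullback–Leibler distances from the uniform point. Then $R_i=n\log d$. If some $(\varepsilon/4)$-saddle-point differs from the starting point in at most $s$ blocks, the factor $n$ in the coupling term becomes $2\sqrt{sn}$.

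Such a gain cannot come from a sharper analysis of the general NE-HPE framework. To see this, let $0<s<1/2$, $X=Y=[0,1]$ and $\hat\Phi(x,y)=(x-s)(y-s)$. Let $w$ be the sum over both coordinates of $t\log t+(1-t)\log(1-t)$, and write $(\mathrm dw)_z$ for its Bregman distance from $z$. Start at $z_0=(s^2,s^2)$. In each coordinate, the radius is $2\log(1/s)$ and the distance to $z^*=(s,s)$ is at most $s\log(1/s)$. Hence $r_i/R_i\le s/2$.

The exact instance of that framework with stepsize $\lambda$ is

$$\lambda F(z_j)=\nabla w(z_{j-1})-\nabla w(z_j),\qquad F(x,y)=(y-s,\,s-x).$$

Since $\langle F(z),z-z^*\rangle=0$, the three-point identity gives

$$(\mathrm dw)_{z_{j-1}}(z^*)-(\mathrm dw)_{z_j}(z^*)=(\mathrm dw)_{z_{j-1}}(z_j).$$

So the iterates stay in a compact subset of the open square, and $z_j-z_{j-1}\to0$. It follows that $F(z_j)\to0$, that is, $z_j\to z^*$. As $F$ is affine, the ergodic mean $\bar z_j$ satisfies $j\lambda F(\bar z_j)=\nabla w(z_0)-\nabla w(z_j)$. Therefore

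$$\lim_{j\to\infty}j\lambda\operatorname{gap}(\bar z_j)=2(1-s)\log(1+1/s)\ge\log(1/s).$$

This limit has the order of the radius, whereas the geometric mean of radius and distance tends to zero with $s$.

### 4.3 Proof of Proposition 4.2

Let $(x^\circ,y^\circ)$ be as in Definition 4.1, and put

$$\overline v:=\sup_{y\in Y}\hat\Phi(x^\circ,y),\qquad\underline v:=\inf_{x\in X}\hat\Phi(x,y^\circ).$$

Both numbers are finite, and $\overline v-\underline v\le\gamma\le\delta$. Assume that $k\ge26\max\{K,S/T\}$.

**Lemma 4.5** $U\le\overline v+\delta/4$.

*Proof* The primal run has $A_0=0$ and $\Lambda\ge k^2/(8M')$. Taking $x=x^\circ$ in (6) gives

$$U-\overline v\le\frac{8M'r_1}{k^2}=\frac{128\,\delta}{k^2}\max\left\{\frac{L_{xy}^2r_1R_2}{\varepsilon^2},\frac{L_{xx}r_1}{\varepsilon T^2}\right\}.\tag{9}$$

Since $r_1\le\rho R_1$, the maximum is at most $\max\{K^2,S^2/T^2\}$. It remains to note that $128/26^2<1/4$. ∎

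**Lemma 4.6** $m\ge\underline v-3\delta/4$.

*Proof* The anchor run and the dual run use the same function $f=f_{\mu,p_2}$. As in (9), the anchor run gives $f(\hat x)\le\overline v+8Mr_1/k^2$. Also, for every $x\in X$,

$$f(x)\ge\hat\Phi(x,y^\circ)-\mu p_2(y^\circ)\ge\underline v-\mu r_2 .$$

Substituting both estimates into the first inequality of (6) for the dual run, we obtain

$$m\ge\underline v-\theta\gamma-\frac{8\theta Mr_1}{k^2}-(1+\theta)\mu r_2.\tag{10}$$

By (2) and (7),

$$\theta\rho=\max\left\{\frac\rho4,\frac{32S^2}{k^2T^2}\right\}\le\frac14 .$$

Since $\gamma\le\rho\delta$ and $r_1\le\rho^2R_1$, it follows that

$$\theta\gamma\le\frac\delta4,\qquad\frac{8\theta Mr_1}{k^2}=\frac{4\theta^2\delta r_1}{R_1}\le\frac\delta4 .$$

Finally, $\theta\ge1/4$ gives

$$(1+\theta)\mu r_2=\frac{1+\theta}{\theta}\cdot\frac{2L_{xy}^2r_2R_1}{\delta k^2}\le\frac{160K^2}{k^2}\,\delta\le\frac\delta4 .$$

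Inserting these three bounds in (10) proves the lemma. ∎

The two lemmas give $U-m\le\gamma+\delta\le2\delta$, which proves Proposition 4.2.

## 5. Lower complexity bounds

This section shows that the gradient and dual counts of Corollary 4.4(b) cannot be reduced in general.

Fix $\varepsilon,L_{xy},R_1,R_2>0$, $L_{xx}\ge0$, $r_i\in[0,R_i]$ and $\gamma\in[0,\varepsilon/4]$. Let $X,Y\subset\mathbb R^n$ be the Euclidean balls of radii $\sqrt{2R_1}$ and $\sqrt{2R_2}$ about the origin. Take $\phi=0$ and $p_i=q_i=\|\cdot\|^2/2$. Let $\mathcal Q$ be the class of polynomials $\Phi$ of degree at most two that satisfy (A.2)–(A.3) and for which $(r_1,r_2,\gamma)$ is admissible.

A method may know all these parameters and perform any computation. It learns about $\Phi$ only through gradient and dual calls, and it may use any regularizer in a dual call.

**Theorem 5.1** *Let $N_x,N_y\ge0$ be integers and $n\ge3(N_x+N_y+2)$. Suppose that a deterministic method makes at most $N_x$ gradient calls and $N_y$ dual calls, and returns an $\varepsilon$-saddle-point for every $\Phi\in\mathcal Q$. Then:*

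(a) $\min\{N_x,N_y\}\ge K/2-1$;

(b) *if $L_{xy}\sqrt{r_2R_1}\ge\varepsilon$, then $N_x\ge S/8-1$.*

*Proof* The instances below depend on orthonormal vectors that an adversary fixes gradually. Each new vector is chosen orthogonal to the earlier vectors and to all points queried so far in its space, including the current one. Vectors still free at the end are also chosen orthogonal to the output $(\bar x,\bar y)$. The bound on $n$ leaves room for these choices. Thus every query has zero coordinates along all vectors that were free when it was made.

(a) Let $H=\min\{N_x,N_y\}+1$. For orthonormal systems $u_1,\dots,u_H$ and $v_1,\dots,v_H$, define

$$\Phi(x,y)=\frac{L_{xy}}2\sum_{i=1}^H(\xi_i-\xi_{i-1})\langle v_i,y\rangle,\qquad\xi_0:=\sqrt{2r_1/H},\quad\xi_i:=\langle u_i,x\rangle\ \ (i\ge1).$$

Conditions (A.2)–(A.3) hold. With $x^*=\xi_0\sum_iu_i$, the pair $(x^*,0)$ is a saddle-point of value zero and $p_1(x^*)=r_1$. Hence $\Phi\in\mathcal Q$.

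The adversary keeps $u_1,\dots,u_a$ and $v_1,\dots,v_b$ fixed, where $b\in\{a,a+1\}$, starting from $a=b=0$.

- At a dual call at $x$, it fixes $v_{a+1}$ if $b=a$. The affine function $\Phi(x,\cdot)$ now involves only fixed vectors, and it determines the answer.
- At a gradient call at $(x,y)$, it fixes $u_{a+1}$ if $b=a+1$. The affine function $\Phi(\cdot,y)$ now involves only fixed vectors, and it determines the answer.

Each increase of $a$ consumes one call of each kind, so $a\le H-1$ throughout. Consequently $\xi_H=0$ at $\bar x$, and the $H$ differences $\xi_i-\xi_{i-1}$ sum to $-\xi_0$. By the Cauchy–Schwarz inequality and $\Phi(x^*,\bar y)=0$,

$$\varepsilon\ge\max_{y\in Y}\Phi(\bar x,y)\ge\frac{L_{xy}}2\sqrt{2R_2}\,\frac{\xi_0}{\sqrt H}=\frac{L_{xy}\sqrt{r_1R_2}}H .$$

The adversary treats the two kinds of call symmetrically. So the same argument applies to $-\Phi(y,x)$, with $(r_2,R_1)$ in place of $(r_1,R_2)$, and gives $\varepsilon\ge L_{xy}\sqrt{r_2R_1}/H$. Adding the two inequalities yields $2H\ge K$.

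(b) Let $h=N_x+1$ and $H=2h$. Suppose, for a contradiction, that $H\le S/4$; in particular $L_{xx}>0$. Take orthonormal vectors $u_0,\dots,u_H$, a unit vector $e$, and a sign $s\in\{-1,1\}$. Define

$$\xi_i=\langle u_i,x\rangle\ \ (1\le i\le h),\qquad\xi_i=s\langle u_i,x\rangle\ \ (h<i\le H),\qquad\xi_{H+1}=\frac{s\langle u_0,x\rangle}{\sqrt H}.$$

With $\sigma=\varepsilon\sqrt{2/R_1}$, let

$$\Phi_s(x,y)=\frac{L_{xx}}8\sum_{i=1}^H(\xi_i-\xi_{i+1})^2-\sigma\sqrt H\,\xi_1+L_{xy}\langle u_0,x\rangle\langle e,y\rangle .$$

We first check that $\Phi_s\in\mathcal Q$. The sum of squares is at most $4\|x\|^2$, so (A.2)–(A.3) hold. Both partial gradients vanish at $(x^*,y^*)$, where $x^*$ lies in the span of the $u_i$ and

$$\xi_i(x^*)=\frac{4\sigma\sqrt H}{L_{xx}}(H+1-i)\quad(1\le i\le H+1),\qquad y^*=\frac{s\sigma}{L_{xy}}\,e .$$

Write $\Phi^*=\Phi_s(x^*,y^*)$. From $H^2\le\rho L_{xx}R_1/(16\varepsilon)$ and the hypothesis of (b),

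$$\|x^*\|\le\frac{4\sigma H^2}{L_{xx}}\le\frac\rho4\sqrt{2R_1},\qquad-\Phi^*=\frac{2\sigma^2H^2}{L_{xx}}\le\frac{\rho\varepsilon}4,\qquad p_2(y^*)=\frac{\varepsilon^2}{L_{xy}^2R_1}\le r_2 .$$

Thus $(x^*,y^*)$ is a saddle-point in $Z$. If $\rho=\sqrt{r_1/R_1}$, then $p_1(x^*)\le r_1$, and this point shows admissibility. Otherwise $\rho=4\gamma/\varepsilon$, and the point $(0,y^*)$ does so, because its gap is $-\Phi^*\le\gamma$.

The adversary fixes $u_0$ and $e$ at the start, and fixes $u_j$ and $u_{H+1-j}$ at the $j$th gradient call. At that query $\xi_i=0$ for $j\le i\le H+1-j$, so the answer involves only fixed vectors. At a dual call, the affine function $\Phi_s(x,\cdot)$ also involves only fixed vectors.

Since $N_x=h-1$, every query has $\xi_h=\xi_{h+1}=0$. The only term of $\Phi_s$ that depends on $s$ is the one containing $(\xi_h-\xi_{h+1})^2$, and it vanishes with its gradient at every query. The output is therefore the same for both signs.

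Choose $s$ so that $s\langle e,\bar y\rangle\le0$. Let $x'$ be the point in the span of the $u_i$ with $\xi_1=\dots=\xi_{H+1}=\sqrt{R_1/H}$. Then $\|x'\|^2=2R_1$ and $\langle u_0,x'\rangle=s\sqrt{R_1}$, so

$$\Phi_s(x',\bar y)\le-\sigma\sqrt{R_1}=-\sqrt2\,\varepsilon .$$

Hence

$$\operatorname{gap}(\bar x,\bar y)\ge\Phi_s(\bar x,y^*)-\Phi_s(x',\bar y)\ge\Phi^*+\sqrt2\,\varepsilon\ge\left(\sqrt2-\tfrac14\right)\varepsilon>\varepsilon,$$

a contradiction. We conclude that $2(N_x+1)>S/4$. ∎

A hypothesis like the one in (b) is needed. Suppose that an admissible triple with $L_{xy}\sqrt{r_2R_1}\le\varepsilon/8$ is known. Put $\mu=8L_{xy}^2R_1/\varepsilon$ and $\bar y=y_{\mu,p_2}(\operatorname{argmin}q_1)$. By Lemma 2.1 and (3), every $x$ with $q_1(x)\le R_1$ satisfies

$$\hat\Phi(x,\bar y)\ge\underline v-\mu r_2-\frac{L_{xy}^2R_1}{\mu}\ge\underline v-\frac\varepsilon4 .$$

Thus one dual call supplies the dual point, and only the primal run remains. By (9), $\mathcal O(1+K+\sqrt{L_{xx}r_1/\varepsilon})$ calls then suffice.

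## 6. Concluding remarks

For every strongly convex Bregman distance, Theorem 4.3 replaces the radii in the bound of [8] by geometric means of radii and distances. When the distances are comparable to the radii, the total count has the same order as (1). Theorem 5.1 shows that this is unavoidable in general for deterministic methods. In that regime the gain is confined to the number of maximizations in $y$.

Like [8], our analysis assumes known Lipschitz constants and exact subproblem solutions. The lower bounds concern deterministic methods on Euclidean balls of high dimension, so they do not exclude faster methods in particular geometries. Finally, the total count adapts to unknown distances, but Corollary 4.4(b) uses an admissible triple to choose $T$. We do not know whether both separate counts can be attained without that information.

## References

[1] M.X. Burns and J. Liang, *Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging*, arXiv:2604.18321.

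[2] Y. Chen, G. Lan, and Y. Ouyang, *Optimal primal-dual methods for a class of saddle point problems*, SIAM J. Optim. 24 (2014), pp. 1779–1814.

[3] N. Doikov and Y. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim. 30 (2020), pp. 3146–3169.

[4] E.Y. Hamedani and N.S. Aybat, *A primal-dual algorithm with line search for general convex-concave saddle point problems*, SIAM J. Optim. 31 (2021), pp. 1299–1329.

[5] Y. He and R.D.C. Monteiro, *An accelerated HPE-type algorithm for a class of composite convex–concave saddle-point problems*, SIAM J. Optim. 26 (2016), pp. 29–56.

[6] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.

[7] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, and E.K. Ryu, *Mirror duality in convex optimization*, arXiv:2311.17296.

[8] O. Kolossoski and R.D.C. Monteiro, *An accelerated non-Euclidean hybrid proximal extragradient-type algorithm for convex–concave saddle-point problems*, Optim. Methods Softw. 32 (2017), pp. 1244–1272.

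[9] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, Comput. Optim. Appl. 82 (2022), pp. 361–394.

[10] R. Luo, A. Rodomanov, and S.U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604.

[11] R.D.C. Monteiro and B.F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. 20 (2010), pp. 2755–2787.

[12] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), pp. 153–175.

[13] A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex–concave saddle point problems*, SIAM J. Optim. 15 (2004), pp. 229–251.

[14] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005), pp. 127–152.

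[15] Y. Nesterov, *How to make the gradients small*, Optima 88 (2012), pp. 10–11.

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021), pp. 1–35.

[17] I. Podlipnova, I. Dorofeev, Y. Dorn, N.T. Nguyen, I. Fomin, and A. Gasnikov, *Optimal oracle complexity of saddle-point problems with nonlinear coupling*, arXiv:2612.50851.

[18] Q. Tran-Dinh, O. Fercoq, and V. Cevher, *A smooth primal-dual optimization framework for nonsmooth composite convex minimization*, SIAM J. Optim. 28 (2018), pp. 96–134.

[19] P. Tseng, *On accelerated proximal gradient methods for convex–concave optimization*, Tech. Rep., 2008.
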